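# Asymptotically Optimal Sample-Based Bounds for $g$-Entropic Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certifying a system that operates under uncertainty often amounts to upper bounding a risk measure from samples. Akella, Dixit, Ahmadi, Burdick and Ames gave such a bound for $g$-entropic risk measures, but it never falls below the largest sample. We construct a bound that is valid at every sample size and never exceeds theirs, after a vanishing relative change of its parameter. Under a mild condition on $g$, it is asymptotically as tight as every valid bound, including one designed for the true distribution. This holds up to an arbitrarily small tolerance when the dual minimizer is not unique, and up to an arbitrarily slowly growing factor in one boundary case. For Conditional-Value-at-Risk, we prove that neither the tolerance nor the change of parameter can be removed. For Entropic-Value-at-Risk, we remove both.

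**Keywords:** Risk measures, confidence bounds, asymptotic efficiency, verification

## 1. Introduction

Rare failures matter more than average behavior in safety-critical control. Specifications are therefore often written with coherent risk measures such as Conditional-Value-at-Risk (CVaR) and Entropic-Value-at-Risk (EVaR), both of which are $g$-entropic [2]. Akella et al. [1] showed how to upper bound such measures using only independent samples and a known ceiling on the cost. Their bound is at least the sample maximum, so it does not converge to the risk unless the risk equals the worst case.

Convergent bounds are available. One can evaluate the risk at the edge of a confidence band for the distribution function [3, 4, 5], at the price of a suboptimal constant (see Section 4). Kullback–Leibler methods for CVaR [6] and EVaR [7] are designed for sequential use, and their optimality concerns vanishing error probabilities. Empirical likelihood gives sharp bounds in regular problems, but with asymptotic coverage only [8].

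For the *mean*, finite-sample validity and optimal asymptotic width can be had together. Romano and Wolf [9] showed this. Gaffke's bound [10], whose validity was proved by Vlassis and Thomas [11], also has both properties [12], as do the tests of Zhu and Duchi [13] and Orabona [14]. These results do not transfer directly, because a $g$-entropic measure is an infimum of means. The minimizer is unknown and may not be unique. It may also fail to exist, and the best rate may then be far slower than $N^{-1/2}$.

**Motivating Questions:** At a fixed confidence level, how tight can a valid upper bound on a $g$-entropic risk measure be? Can one procedure reach this limit without knowing the distribution? Can it do so without ever being worse than the bound of [1]?

**Contributions:** First, we construct a bound with finite-sample validity that is dominated by the formula of [1] on every sample (Theorem 3). Second, we determine the best possible asymptotic performance and show that our bound reaches it (Theorems 4 and 5), with the two qualifications stated in the abstract. No smoothness of the distribution is assumed. Third, for EVaR we obtain these gains with exactly the sample size, parameter and confidence of [1] (Theorem 6). For CVaR we prove that our small concessions are necessary (Propositions 1 and 2).

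Several ingredients are borrowed. Evaluating a candidate minimizer on fresh samples is standard in stochastic programming [15], and Pull and Ramdas [16] combine sample splitting with Gaffke's test. Spending a small part of the error probability on a confidence band follows [9]. The variance penalty is that of [17], and the randomization follows Stevens [18].

**Structure:** Section 2 collects the background. Section 3 constructs the bound, proves its optimality, and specializes it to CVaR and EVaR. Section 4 derives the sample requirement for risk-aware verification.

## 2. Preliminaries

**General Notation:** A ceiling $\ell\in\mathbb R$ is known. A *law* is a probability measure with bounded support in $(-\infty,\ell]$. We write $Qf=\int f\,dQ$ and $S_Q(x)=Q((x,\infty))$, and $\Delta_y$ is the point mass at $y$. The standard normal distribution function is $\Phi$, and $z_\delta=\Phi^{-1}(1-\delta)$.

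We observe $N$ independent samples of $X\sim P$, with maximum $\zeta$. The quantities
$$a=\operatorname{ess\,inf}X,\qquad v=\operatorname{ess\,sup}X,\qquad p=P(X=v)$$
are unknown.

**Risk Measures:** We work in the setting of [1].

**Assumption 1.** The function $g$ is closed and convex with $g(1)=0$, its conjugate $g^*$ is finite on $\mathbb R$, and $\beta\ge0$.

The $g$-entropic risk $\rho(Q)$ is the supremum of $\mathbb E_Q[ZX]$ over densities $Z$ with $\mathbb E_Q[g(Z)]\le\beta$. Densities are nonnegative, so we may set $g=+\infty$ on $(-\infty,0)$. After a change of variables, [2, Theorem 5.1] reads
$$\rho(Q)=\inf_{L\in\mathcal L}QL,\qquad \mathcal L=\Big\{x\mapsto \mu+\tau\beta+\tau g^*\Big(\frac{x-\mu}{\tau}\Big):\ \mu\in\mathbb R,\ \tau>0\Big\}.\tag{1}$$

Each $L\in\mathcal L$ is convex and nondecreasing, and satisfies $L(x)\ge x$. For fixed $x$, its value is convex in $(\mu,\tau)$. By (1), $\rho$ is concave in $Q$ and monotone for the stochastic order. It is also weakly upper semicontinuous on the laws supported in a fixed compact interval. All optimizations over $\mathcal L$ below can be restricted to rational parameters, which ensures measurability.

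**Definition 1.** A possibly randomized function $U$ of the samples is a *level-$\delta$ bound* if $\Pr_Q[U<\rho(Q)]\le\delta$ for every law $Q$.

**Theorem 1** (Akella et al. [1]). *For $\epsilon\in[0,1]$, the quantity*
$$B_\epsilon(\zeta)=\inf_{L\in\mathcal L}\big\{(1-\epsilon)L(\zeta)+\epsilon L(\ell)\big\}=\rho\big((1-\epsilon)\Delta_\zeta+\epsilon\Delta_\ell\big)$$
*is a level-$(1-\epsilon)^N$ bound.*

Here the upper bounding function of [1] is $L(\ell)$, as in its applications. Note that $B_\epsilon(\zeta)\ge\zeta$, and that level $\delta$ corresponds to $\epsilon_0=1-\delta^{1/N}$.

**Confidence Bands and Bounds for Means:** Let $r(k,\gamma)=\sqrt{\log(2/\gamma)/(2k)}$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [19] says that the empirical law $\hat Q$ of $k$ samples from $Q$ satisfies $\sup|S_{\hat Q}-S_Q|\le r(k,\gamma)$ with probability at least $1-\gamma$. For laws $Q,Q'$ on a compact interval $J$ and Lipschitz $f$, integration by parts gives
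$$|Qf-Q'f|\le \sup|S_Q-S_{Q'}|\int_J|f'|.\tag{2}$$

Let $(D_0,\dots,D_n)$ be uniform on the probability simplex. Gaffke's bound $G_\gamma(y_0;y_1,\dots,y_n)$ is the lower $(1-\gamma)$-quantile of $\sum_{i=0}^nD_iy_i$.

**Theorem 2** (Vlassis and Thomas [11]). *If $Y_1,\dots,Y_n\le y_0$ are i.i.d. with finite mean $\theta$, then $\Pr[G_\gamma(y_0;Y_1,\dots,Y_n)<\theta]\le\gamma$.*

Their theorem states that $\Pr_D[\sum_{i\ge1}D_iW_i\le1]$ is a valid $p$-value for independent nonnegative $W_i$ with means at most one. Take $W_i=(y_0-Y_i)/(y_0-\theta)$. The case $\theta=y_0$ is trivial.

## 3. A Two-Stage Approach to Bounding $g$-Entropic Risk Measures

We compare bounds through the probability with which they certify a threshold above the true risk.

**Definition 2.** A sequence $U_N$ of level-$\delta$ bounds is *$\kappa$-optimal at $P$* if, for every sequence $U'_N$ of level-$\delta$ bounds and every $\gamma>0$,
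$$\liminf_{N\to\infty}\ \inf_{x>0}\Big\{\Pr\nolimits_P[U_N<\rho(P)+(1+\gamma)x]-\kappa\Pr\nolimits_P[U'_N<\rho(P)+x]\Big\}\ge0 .$$
It is *optimal at $P$* if this holds with $\kappa=1$.

The competitor may be tailored to $P$, and the definition presupposes no rate of convergence.

**Problem 1.** Find one sequence of level-$\delta$ bounds that is optimal at as many laws as possible and does not exceed the bound of Theorem 1.

### 3.1 Constructing the Bound

Fix $\delta\in(0,1)$ and a tolerance $\eta\in(0,1)$. Split the data into a pilot sample of size $m\ge1$, with empirical law $\tilde P$, and a main sample $x_1,\dots,x_n$, with empirical law $\hat P$. Here $n=N-m\ge1$. Put
$$\delta_0=\frac{\delta}{4m},\qquad \delta_1=\delta-2\delta_0,\qquad \epsilon=1-\delta_1^{1/n}.$$
In asymptotic statements $P$, $\delta$ and $\eta$ are fixed, $m\to\infty$, and $m/N\to0$. The pilot may grow arbitrarily slowly. These conditions give $\epsilon/\epsilon_0\to1$.

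For a law $Q$ on $(-\infty,y]$, let $T_{r,y}Q$ be the law with survival function $\min\{1,S_Q+r\}$ on $(-\infty,y)$ and $0$ on $[y,\infty)$. It moves the lowest mass $r$ to $y$. Let $b$ be the pilot maximum and set
$$u=\rho\big(T_{r(m,\delta_0),\ell}\tilde P\big).$$
Comparing $u$ with $b$ selects one of two branches.

**Bulk branch ($u<b$).** Let $\hat a$ be the pilot minimum minus one, and write $\|f\|=\int_{\hat a}^{\ell}|f'|$. Put $\lambda=m^{-1/4}$. Choose $\hat L\in\mathcal L$ that minimizes $\tilde PL+\lambda\operatorname{sd}_{\tilde P}(L)$ to within $1/m$, and set
$$\hat D=\sup\big\{\|L-\hat L\|:\ L\in\mathcal L,\ \tilde PL<\tilde P\hat L+\lambda\big\},\qquad \hat\eta=\min\{\eta,\hat D\}.$$
Let $x_i^+=\max\{x_i,\hat a\}$, with empirical law $\hat P^+$. Define
$$G=G_{(1-\hat\eta)\delta_1}\big(\hat L(\ell);\hat L(x_1^+),\dots,\hat L(x_n^+)\big),\qquad \hat r=r(n,\delta_0+\hat\eta\delta_1),$$
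$$U=\min\Big\{u,\ \ G+\inf_{L\in\mathcal L}\big[\hat P^+(L-\hat L)+\hat r\,\|L-\hat L\|\big]\Big\}.\tag{3}$$
A small pilot can leave an optimization error much larger than $N^{-1/2}$. The infimum in (3) removes this error using the main sample, and it pays for a confidence band only on the small difference $L-\hat L$.

**Tail branch ($u\ge b$).** Draw an independent $V$ uniformly from $(0,1)$, and let $\epsilon_V=\max\{0,1-(\delta_1/V)^{1/n}\}\le\epsilon$. Put $\hat\epsilon=\epsilon_V$ if $\zeta=b$, and $\hat\epsilon=\epsilon$ otherwise. Define
$$U=\rho(\hat Q),\qquad \hat Q=(1-\hat\epsilon)\,T_{r(n,\delta_0),\zeta}\hat P+\hat\epsilon\,\Delta_\ell.\tag{4}$$

Every optimization above is over the two variables $(\mu,\tau)$. Setting $V=1$ gives a deterministic bound, for which Theorems 3 and 4 still hold.

**Theorem 3.** *Let Assumption 1 hold. For all $m$ and $n$, $U$ is a level-$\delta$ bound, and $U\le B_\epsilon(\zeta)$ on every sample. Moreover, $\Pr[U>\rho(P)+x]\to0$ for every $x>0$.*

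*Proof.* By DKW and monotonicity, $\Pr[u<\rho(P)]\le\delta_0$. We condition on the pilot and show that the other ways of failing have probability at most $\delta_0+\delta_1$ in each branch.

In the bulk branch, let $P^+$ be the law of $\max\{X,\hat a\}$. By Theorem 2 and DKW, outside an event of probability $\delta_0+\delta_1$ we have both $P^+\hat L\le G$ and $\sup|S_{P^+}-S_{\hat P^+}|\le\hat r$. Then (2) gives, for every $L\in\mathcal L$,
$$\rho(P)\le P^+L\le G+\hat P^+(L-\hat L)+\hat r\|L-\hat L\|.$$

In the tail branch, the DKW band fails with probability at most $\delta_0$. If it holds and $S_P(\zeta)\le\hat\epsilon$, then $\hat Q$ stochastically dominates $P$. It remains to show that $\Pr[S_P(\zeta)>\hat\epsilon]\le\delta_1$. Let $q=S_P(b)$.

- If $q>\epsilon$, the event implies $S_P(\zeta)>\epsilon$. Then $S_P(x_i)>\epsilon$ for all $i$, which has probability at most $(1-\epsilon)^n=\delta_1$.
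- If $q\le\epsilon$, the event requires $\zeta=b$ and $V<\delta_1(1-q)^{-n}$. Since $\Pr[\zeta=b]=(1-q)^n$, this has probability at most $\delta_1$.

The total is at most $2\delta_0+\delta_1=\delta$.

For the second claim, $U\le u<b\le\zeta\le B_\epsilon(\zeta)$ in the bulk branch. In the tail branch, $(1-\epsilon)\Delta_\zeta+\epsilon\Delta_\ell$ stochastically dominates $\hat Q$.

Finally, the laws defining $u$ and (4) are supported in $[a,\ell]$ and converge weakly to $P$ in probability. Upper semicontinuity gives the last claim. ∎

### 3.2 Optimality When the Risk Is Below the Worst Case

Call $P$ *saturated* if $\rho(P)=v$. In this subsection $P$ is not saturated, and we use one more condition.

**Assumption 2.** Either $g$ is finite on $(0,1]$, or its effective domain is bounded.

This covers CVaR, EVaR, the $\chi^2$ and higher power divergences, and mixtures of CVaR with the mean.

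Let $I=[a-1,\ell]$ and $\|f\|_*=|f(\ell)|+\int_I|f'|$. Let $\mathcal K$ be the set of functions $L$ in the $\|\cdot\|_*$-closure of $\mathcal L$ that satisfy $PL=\rho(P)$.

**Lemma 1.** *Suppose that laws $Q_j$ on $I$ converge weakly to $P$, that $L_j\in\mathcal L$, and that $\limsup Q_jL_j\le\rho(P)$. Then a subsequence of $(L_j)$ converges in $\|\cdot\|_*$ to an element of $\mathcal K$. In particular, $\mathcal K$ is nonempty and compact.*

*Proof.* Let $(\mu_j,\tau_j)$ be the parameters of $L_j$, and use right derivatives. For $x\in(a-1,v)$,
$$Q_jL_j\ge a-1+L_j'(x)\,\mathbb E_{Q_j}(X-x)_+ .$$
The expectation has a positive limit, so $L_j'(x)$ is bounded in $j$.

We claim that $L_j'(\ell)$ is bounded too. If $g$ has bounded domain, $g^*$ is Lipschitz and the claim is clear. Otherwise $(g^*)'$ tends to $\infty$ at $+\infty$ and, by Assumption 2, to $0$ at $-\infty$. Hence $(x-\mu_j)/\tau_j$ is bounded above for each $x<v$.

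Suppose that $\tau_j\to0$ along a subsequence. Comparing $x\in(a-1,v)$ with a point of $(x,v)$ gives $(x-\mu_j)/\tau_j\to-\infty$, so $L'_j(x)\to0$. Then
$$Q_jL_j\ge L_j(a-1)\ge L_j(x)-o(1)\ge x-o(1).$$
Taking $x>\rho(P)$ gives a contradiction. So $\inf\tau_j>0$, the numbers $(\ell-\mu_j)/\tau_j$ are bounded above, and the claim follows.

The derivatives $L_j'$ are thus monotone and uniformly bounded on $I$, and $a-1\le L_j(a-1)\le Q_jL_j$. Helly's theorem and dominated convergence give a subsequence converging in $\|\cdot\|_*$, hence uniformly, to some $L$. Along it, $PL=\lim Q_jL_j\le\rho(P)$ and $PL=\lim PL_j\ge\rho(P)$.

For the last assertion take $Q_j=P$, and approximate any sequence in $\mathcal K$ by one in $\mathcal L$. ∎

The quantity that governs the problem is the smallest standard deviation of a minimizer:
$$\sigma=\min_{L\in\mathcal K}\operatorname{sd}_P(L).$$
It is positive, since otherwise $X\le L(X)=\rho(P)$ almost surely. Let $L^*$ attain it, and put $\varphi=(L^*-\rho(P))/\sigma$.

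**Lemma 2.** *For $h>0$, the laws $Q_{N,h}=(1+h\varphi/\sqrt N)P$, defined for large $N$, satisfy*
$$\rho(Q_{N,h})\ge\rho(P)+\frac{h\sigma-o(1)}{\sqrt N}.$$

*Proof.* We first show that $\mathcal K$ is convex as a subset of $L^2(P)$. Approximate two of its elements from $\mathcal L$ and take a convex combination of the parameters. Convexity in $(\mu,\tau)$ and Lemma 1 give an element of $\mathcal K$ lying below the corresponding combination of the two functions. Both have mean $\rho(P)$, so they agree almost surely.

Thus $L^*-\rho(P)$ is the element of least norm in the convex set $\mathcal K-\rho(P)$. It follows that $P(\varphi L)\ge\sigma$ for all $L\in\mathcal K$.

Choose $L_N\in\mathcal L$ with $Q_{N,h}L_N\le\rho(Q_{N,h})+1/N$. By upper semicontinuity, Lemma 1 applies to every subsequence, so $\liminf P(\varphi L_N)\ge\sigma$. Finally, $Q_{N,h}L_N\ge\rho(P)+hP(\varphi L_N)/\sqrt N$. ∎

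**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $P$ be unsaturated. Put $\delta^*=\delta$ if $\mathcal K$ is a singleton, and $\delta^*=(1-\eta)\delta$ otherwise. For every $x\ge0$ and every sequence $U'$ of level-$\delta$ bounds,*
$$\limsup\Pr\big[U'<\rho(P)+x/\sqrt N\big]\le\Phi(x/\sigma-z_\delta),\tag{5}$$
$$\liminf\Pr\big[U<\rho(P)+x/\sqrt N\big]\ge\Phi(x/\sigma-z_{\delta^*}).\tag{6}$$
*Hence $U$ is $(1-\eta)$-optimal at $P$, and it is optimal if $\mathcal K$ is a singleton.*

*Proof.* For (5), take $h>x/\sigma$. By Lemma 2, for large $N$ the event in (5) has probability at most $\delta$ under $Q_{N,h}$. Let $W_N=N^{-1/2}\sum_{i=1}^N\varphi(X_i)$. Since $\varphi$ is bounded, the log-likelihood ratio of $Q_{N,h}^N$ to $P^N$ is $hW_N-h^2/2+o_P(1)$. Also $W_N$ is asymptotically $\mathcal N(0,1)$ under $P$ and $\mathcal N(h,1)$ under $Q_{N,h}$. The Neyman–Pearson lemma bounds the left side of (5) by $\Phi(h-z_\delta)$. Let $h\downarrow x/\sigma$.

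For (6), realize the pilot and main samples as initial segments of two independent sequences. Almost surely, $b\to v$, $\hat a\to a-1$, and, by DKW and Borel–Cantelli, $\sup|S_{\tilde P}-S_P|=o(\lambda)$. Condition on such a pilot sequence. Since $\limsup u\le\rho(P)<v$, the bulk branch is eventually used. Eventually $\hat a\le a$ as well, so $\hat P^+=\hat P$.

*Step 1: the pilot selects the least variance.* The choice of $\hat L$ gives
$$\tilde P\hat L+\lambda\operatorname{sd}_{\tilde P}(\hat L)\le\tilde PL^*+\lambda\operatorname{sd}_{\tilde P}(L^*)+1/m.\tag{7}$$
So $\limsup\tilde P\hat L\le\rho(P)$. By Lemma 1 there are $L^\circ=L^\circ_N\in\mathcal K$ with $\|L^\circ-\hat L\|_*\to0$. By (2) and $P\hat L\ge\rho(P)$,
$$\sup_{L\in\mathcal K}\tilde P(L-\hat L)\le o(\lambda).\tag{8}$$
Together, (7) and (8) give $\limsup\operatorname{sd}_P(\hat L)\le\sigma$. Hence both $\operatorname{sd}_P(\hat L)$ and $\operatorname{sd}_P(L^\circ)$ tend to $\sigma$.

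*Step 2: the band is negligible.* Let $d=\|L^\circ-\hat L\|\to0$. By (8), and by approximating $L^\circ$ from $\mathcal L$, eventually $d\le\hat D$. Therefore
$$\sqrt n\,\hat r\,d\le d\sqrt{\tfrac12\log\frac{2}{\delta_1\min\{\eta,d\}}}\longrightarrow0,$$
where the right side is read as zero if $d=0$. If $\mathcal K$ is a singleton, Lemma 1 also gives $\hat D\to0$. In either case, $\delta'=(1-\hat\eta)\delta_1$ satisfies $\delta'\le\delta$ and $\liminf\delta'\ge\delta^*$.

*Step 3: expansion of $G$.* Let $y_0=\hat L(\ell)$, $y_i=\hat L(x_i)$ and $\bar y=\hat P\hat L$. With independent standard exponentials $E_i$,
$$\sqrt n\Big(\sum_{i=0}^nD_iy_i-\bar y\Big)\overset{d}{=}\frac{n}{\sum_{i=0}^nE_i}\cdot\frac{E_0(y_0-\bar y)+\sum_{i=1}^n(E_i-1)(y_i-\bar y)}{\sqrt n}.$$
The $y_i$ are uniformly bounded, and their sample variance tends to $\sigma^2$ in probability. By Lindeberg's theorem, the conditional law of the right side tends to $\mathcal N(0,\sigma^2)$ in probability. Thus $G=\hat P\hat L+z_{\delta'}\sigma/\sqrt n+o_P(n^{-1/2})$. For a fixed function, this efficiency is known [12].

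Now use $L^\circ$ in the infimum in (3), which continuity permits. This gives
$$U\le\hat PL^\circ+z_{\delta'}\sigma/\sqrt n+o_P(n^{-1/2}).$$
Lindeberg's theorem shows that $\sqrt n(\hat PL^\circ-\rho(P))$ tends to $\mathcal N(0,\sigma^2)$. Since $n/N\to1$, (6) holds conditionally, and Fatou's lemma removes the conditioning.

The probabilities in (5) and (6) are monotone in $x$, and the right sides are continuous with limit one at infinity. So both bounds hold uniformly in $x$. For $h\ge0$, the map $t\mapsto\Phi(h-z_t)$ is concave and vanishes at $0$. Hence $\Phi(h-z_{(1-\eta)\delta})\ge(1-\eta)\Phi(h-z_\delta)$, which gives the last claim. ∎

### 3.3 Optimality When the Risk Equals the Worst Case

At a saturated law, the possibility of unseen mass at $\ell$ enters the leading term. We first note that such a law has an atom at its top.

**Lemma 3.** *If $\beta-K+p\,g^*(K)+(1-p)g^*(-\infty)<0$ for some $K$, where $p<1$, then $P$ is unsaturated. In particular, saturated laws have $p>0$.*

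*Proof.* Taking $\mu=v-K\tau$ in (1) gives
$$\frac{\rho(P)-v}{\tau}\le\beta-K+\mathbb E\,g^*\Big(K-\frac{v-X}{\tau}\Big).$$
Let $\tau\downarrow0$ and use monotone convergence. If $p=0$, any $K>\beta+g^*(0)$ works. ∎

Call $P$ *strictly saturated* if $P=(1-s)R+s\Delta_v$ for some $s\in(0,1)$ and some law $R$ with $\rho(R)=v$. The remaining saturated laws are *critical*: their top atom has exactly the mass needed for saturation. For saturated $P$, define
$$Q_{w,t}=(1-w-t)P+w\Delta_v+t\Delta_\ell,\qquad \omega(w,t)=\rho(Q_{w,t})-v .$$
For $w,t\ge0$ with $w+t\le1$, the function $\omega$ is concave and nondecreasing in each variable, and $\omega(0,0)=0$.

**Theorem 5.** *Let Assumption 1 hold.*

*(i) If $P$ is strictly saturated, then $U$ is optimal at $P$, and $U-\rho(P)\le(1+o_P(1))\,\omega(0,\epsilon)$.*

*(ii) If $P$ is critical, then for every $\xi>0$ there is a constant $C$ such that every sequence $U'$ of level-$\delta$ bounds satisfies*
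$$\liminf\Pr\Big[U-\rho(P)\le C\sqrt{\log m}\,\big(U'-\rho(P)\big)\Big]\ge1-\delta-\xi .$$

*Proof.* Write $r=r(n,\delta_0)$. With probability tending to one, we have $u\ge v$, $b=\zeta=v$, and $\sup|S_{\hat P}-S_P|\le r$. On this event the tail branch is used with $\hat\epsilon=\epsilon_V$. We claim that then
$$U-v\le\omega(w_N,\epsilon_V)\quad\text{for a deterministic } w_N=O\big(\sqrt{\log m/N}\big).\tag{9}$$

If $P=\Delta_v$, take $w_N=0$. Otherwise let $w_N=(2r+\epsilon)(v-a)/(v-\mathbb EX)$. The survival functions of $\hat Q$ and $Q_{w_N,\epsilon_V}$ agree outside $[a,v)$. On $[a,v)$, the first is at most $S_P+2r+\epsilon$ and the second is at least $S_P+w_N(1-S_P)$. For $L\in\mathcal L$, therefore,
$$Q_{w_N,\epsilon_V}L-\hat QL\ge\int_a^v\big[w_N(1-S_P(x))-2r-\epsilon\big]L'(x)\,dx\ge0 .$$
The last step is Chebyshev's integral inequality: both factors are nondecreasing, and the bracket has integral zero. This proves (9).

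(i) Fix $\gamma>0$. For large $N$ and all $t\le\epsilon$, the measure $Q_{-w_N/\gamma,t}$ is a mixture of $R$, $\Delta_v$ and $\Delta_\ell$. So its risk is at least $v$. Since
$$Q_{0,t}=\tfrac1{1+\gamma}Q_{w_N,t}+\tfrac{\gamma}{1+\gamma}Q_{-w_N/\gamma,t},$$
concavity gives
$$\omega(w_N,t)\le(1+\gamma)\,\omega(0,t).\tag{10}$$
With (9), this proves the stated rate.

For $x>0$ let $t_x=\inf\{t:\omega(0,t)\ge x\}$, with $\inf\emptyset=\infty$. Upper semicontinuity gives $t_x>0$. By (9) and (10), uniformly in $x$,
$$\Pr[U<v+(1+\gamma)x]\ge\Pr[\epsilon_V<t_x]-o(1).$$
If $t_x>\epsilon$, the probability on the right is one. Otherwise it equals $\delta_1(1-t_x)^{-n}$.

In the latter case, consider any level-$\delta$ bound $U'$ and any $t$ with $\omega(0,t)\ge x$. Since $Q_{0,t}\ge(1-t)P$,
$$(1-t)^N\Pr\nolimits_P[U'<v+x]\le\Pr\nolimits_{Q_{0,t}}[U'<v+x]\le\delta .$$
Hence $\Pr_P[U'<v+x]\le\delta(1-t_x)^{-N}$. The ratio of $\delta_1(1-t_x)^{-n}$ to this bound is at least $(\delta_1/\delta)(1-\epsilon)^m$, which tends to one. This proves optimality.

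(ii) Let $w=c/\sqrt N$ and $t=c/N$. The $\chi^2$ divergence of $Q_{w,0}$ from $P$ is at most $w^2/p$. So the total variation distance between $Q_{w,t}^N$ and $P^N$ is at most $c+(e^{c^2/p}-1)^{1/2}$. Choose $c>0$ to make this at most $\xi$. Then $\Pr_P[U'-v\ge\omega(w,t)]\ge1-\delta-\xi$.

Concavity and monotonicity give $\omega(w_N,\epsilon)\le K\omega(w,t)$ with $K=\max\{1,w_N/w,\epsilon/t\}=O(\sqrt{\log m})$. Combine this with (9). ∎

Under Assumption 2, Theorems 4 and 5 together cover every law, and the procedure is not told which case applies.

### 3.4 Specializing to CVaR and EVaR

Fix $\alpha\in(0,1)$. By [2], $\mathrm{CVaR}_\alpha$ has $g^*(y)=y_+/\alpha$ and $\beta=0$, while $\mathrm{EVaR}_\alpha$ has $g^*(y)=e^{y-1}$ and $\beta=\log(1/\alpha)$.

For both measures, $P$ is saturated exactly when $p\ge\alpha$. Indeed, the density $\mathbf 1\{X=v\}/p$ is feasible if $p\ge\alpha$, and Lemma 3 applies if $p<\alpha$. So $P$ is strictly saturated exactly when $p>\alpha$.

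**Corollary 1.** *For $\mathrm{CVaR}_\alpha$, the bound $U$ is $(1-\eta)$-optimal at every law. It is optimal if $p\ge\alpha$ or if the $(1-\alpha)$-quantile is unique. For $p<\alpha$ we have $\sigma=\operatorname{sd}((X-q)_+)/\alpha$, where $q$ is the largest $(1-\alpha)$-quantile.*

*Proof.* If $p<\alpha$, then $\mathcal K$ consists of the functions $\mu+(x-\mu)_+/\alpha$ with $\mu$ a $(1-\alpha)$-quantile. Their variance is nonincreasing in $\mu$. Apply Theorem 4.

If $p\ge\alpha$, then $\omega(w,t)=t(\ell-v)/\alpha$ for $t\le\alpha$. So (10) holds even when $p=\alpha$, and the proof of Theorem 5(i) applies. ∎

**Corollary 2.** *For $\mathrm{EVaR}_\alpha$, the bound $U$ is optimal at every law with $p\ne\alpha$. Let $M(s)=\mathbb Ee^{sX}$. If $p<\alpha$, then*
$$\sigma^2=\tau^2\Big(\frac{M(2/\tau)}{M(1/\tau)^2}-1\Big),$$
*where $\tau$ is the unique minimizer of $\tau\log(M(1/\tau)/\alpha)$. If $p>\alpha$ and $v<\ell$, then*
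$$\omega(0,\epsilon)\sim\frac{(\ell-v)\log(p/\alpha)}{\log N}.$$

*Proof.* Let $p<\alpha$. Along a minimizing sequence, $\mu$ and $\tau$ are bounded above because $L(x)\ge\max\{x,\mu\}+\tau\beta$. The proof of Lemma 1 then bounds $\tau$ away from zero and $\mu$ from below. So the elements of $\mathcal K$ come from minimizing parameters.

For fixed $\tau$, the best $\mu$ solves $\mathbb Ee^{(X-\mu)/\tau-1}=1$. The resulting value $\tau\log(M(1/\tau)/\alpha)$ is strictly convex in $\tau$, because $X$ is not constant. Thus $\mathcal K$ is a single function, equal to $\tau e^{x/\tau}/M(1/\tau)$ plus a constant. Apply Theorem 4.

For $p>\alpha$, apply Theorem 5(i). With $d=\ell-v$ and $\Lambda=\log(1/\epsilon)\sim\log N$,
$$\omega(0,\epsilon)=\inf_{s>0}\frac1s\log\frac{(1-\epsilon)\mathbb Ee^{s(X-v)}+\epsilon e^{sd}}{\alpha}.$$
Fix $\xi\in(0,1)$. At $s=(1-\xi)\Lambda/d$ the numerator tends to $p$, which gives the upper estimate. For $s\le(1+\xi)\Lambda/d$ the numerator is at least $(1-\epsilon)p$. For larger $s$ the objective is at least $d\xi/(1+\xi)$. These give the lower estimate. Let $\xi\downarrow0$. ∎

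For EVaR we can also replace $\epsilon$ by $\epsilon_0$, and so improve Theorem 1 without changing any of its parameters. Take $m=\lceil\sqrt N\rceil$, $k=\lceil N^{3/4}\rceil$ and $\gamma=N^{-1/8}$. With $x_{(k)}$ the $k$-th smallest of all $N$ samples, define
$$H=B_{\epsilon_0}\big(x_{(k)}+\gamma(\ell-x_{(k)})\big),\qquad \bar U=\min\big\{B_{\epsilon_0}(\zeta),\ \max\{U,H\}\big\}.$$

**Theorem 6.** *For $\mathrm{EVaR}_\alpha$ there is an $N_0$, depending only on $\alpha$ and $\delta$, such that $\bar U$ is a level-$\delta$ bound for all $N\ge N_0$. It never exceeds the level-$\delta$ bound $B_{\epsilon_0}(\zeta)$ of Theorem 1, and it is optimal at every nonconstant law with $p\ne\alpha$.*

*Proof.* Let $q$ be the EVaR of a Bernoulli$(\epsilon_0)$ variable, so that $B_{\epsilon_0}(y)=y+q(\ell-y)$. For $\epsilon_0<\alpha$, the minimizing exponent $s=1/\tau$ of this variable satisfies
$$\alpha e^{sq}=1+\epsilon_0(e^s-1),\qquad q=\frac{\epsilon_0e^s}{1+\epsilon_0(e^s-1)},$$
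where the second equation is the first-order condition. Upper semicontinuity gives $q\to0$. So for large $N$, the first equation gives $s\ge1$ and the second gives $\epsilon_0e^s\le1$. We also have $\epsilon<\alpha$ and $\epsilon/\epsilon_0=1+O(N^{-1/2})$.

Let $y$ solve $B_{\epsilon_0}(y)=\rho(P)$, and put $t=P(X\ge y)$. If $\bar U<\rho(P)$, then either $\zeta<y$, or both $U$ and $H$ are below $\rho(P)$.

*Case $t>\epsilon$.* The event $\zeta<y$ implies $u<\rho(P)$ in the bulk branch, and $S_P(\zeta)>\hat\epsilon$ in the tail branch. Both events were already counted in the proof of Theorem 3. So $\bar U$ fails with probability at most $\delta$.

*Case $t\le\epsilon$.* Here $y<\ell$, since $\rho(P)=\ell$ would force $t\ge\alpha$. Change scale so that $y=0$ and $\ell=1$, and let $j=P(X<-\gamma)$. Now $\rho(P)=q$, so
$$1+\epsilon_0(e^s-1)\le\mathbb Ee^{sX}\le1+t(e^s-1)-j(1-e^{-s\gamma}).$$
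Hence $t\ge\epsilon_0(1+j\gamma/2)$. This has two consequences. First,
$$\Pr[\zeta<0]=(1-t)^N\le\delta(1-\epsilon_0j\gamma/2).$$
Second, $t\le\epsilon$ forces $j=O(N^{-3/8})$, uniformly in $P$.

The event $H<\rho(P)$ requires $k$ samples below $-\gamma$. For large $N$, its probability is at most $(3Nj/k)^k\le Nj2^{-k}$. The two probabilities sum to at most $\delta$ once $N2^{-k}\le\delta\epsilon_0\gamma/2$, which holds for large $N$.

Finally, if $X$ is not constant, then $H\to a<\rho(P)$ in probability. So $\bar U$ inherits optimality from Corollary 2. ∎

For $N<N_0$ one simply keeps $B_{\epsilon_0}(\zeta)$. The next result shows that CVaR has no analogue of Theorem 6.

**Proposition 1.** *Let $\rho=\mathrm{CVaR}_\alpha$ and $\epsilon_0<\alpha$. If a level-$\delta$ bound $U'$ never exceeds $B_{\epsilon_0}(\zeta)$, then $U'=\ell$ almost surely on every sample containing $\ell$. So it cannot converge to $\rho(P)$ when $0<P(X=\ell)<\alpha$.*

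*Proof.* Fix a sample $\mathbf x$ containing $\ell$, and a point $y<\ell$ above all its entries that differ from $\ell$. Let $P_t$ put mass $t$ at $\ell$ and mass $\alpha-t$ at $y$. Spread the remaining mass evenly over the other entries, or put it at $y$ if there are none.

For $t\in(\epsilon_0,\alpha)$ we have $\rho(P_t)=y+t(\ell-y)/\alpha>B_{\epsilon_0}(y)$. So $U'$ fails whenever $\ell$ is not observed, and
$$\delta\ge(1-t)^N+P_t^N(\{\mathbf x\})\Pr[U'(\mathbf x)\le y].$$
As $t\downarrow\epsilon_0$, the first term tends to $\delta$ while $P_t^N(\{\mathbf x\})$ has a positive limit. Hence $U'(\mathbf x)>y$ almost surely. Let $y\uparrow\ell$. ∎

The tolerance $\eta$ is also necessary. Related obstructions for nondifferentiable functionals appear in [20].

**Proposition 2.** *For $\mathrm{CVaR}_\alpha$, no sequence of level-$\delta$ bounds is optimal at every unsaturated law.*

*Proof.* Suppose that $U'$ is such a sequence, and take $\ell=1$. Comparing it with $U$ for arbitrarily small $\eta$, and using (5), gives
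$$\Pr\nolimits_P[U'<\rho(P)+x/\sqrt N]\to\Phi(x/\sigma-z_\delta)\tag{11}$$
for every unsaturated $P$ and $x>0$.

Let $\mathcal X$ be the set of laws on $[0,1]$ with density at most $2$. It is complete in total variation, and its members are unsaturated with $\sigma\le1/\alpha$. Choose $\kappa\in(\delta,1)$ and $A>0$ with $\Phi(\alpha A-z_\delta)>\kappa$. The sets
$$\mathcal F_k=\big\{Q\in\mathcal X:\ \Pr\nolimits_Q[U'_N\le\rho(Q)+A/\sqrt N]\ge\kappa\ \text{ for all }N\ge k\big\}$$
are closed, because $\rho$ is continuous on $\mathcal X$. By (11) they cover $\mathcal X$. By Baire's theorem, some $\mathcal F_k$ has nonempty interior.

This interior contains a law $P$ whose density is bounded by a constant below $2$ and whose $(1-\alpha)$-quantiles fill an interval. To obtain it, mix an interior point with a little uniform mass. Then empty a short interval just above the quantile, and spread its mass evenly over the points above that interval.

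Take $L\in\mathcal K$ other than $L^*$. Almost surely, $L-L^*$ is a nonconstant function that is constant on each side of the gap, whereas $L^*$ is strictly increasing above the gap. So $1$, $L^*$ and $L$ are linearly independent in $L^2(P)$. Choose a linear combination $\chi$ of them with $P\chi=P(\chi L^*)=0$ and $P(\chi L)=-A$.

The laws $R_N=(1+\chi/\sqrt N)P$ eventually lie in $\mathcal F_k$, and $\rho(R_N)\le R_NL=\rho(P)-A/\sqrt N$. For $x>0$, the indicator $\psi_N$ of the event in (11) therefore has $\mathbb E_{R_N}\psi_N\ge\kappa$ for large $N$.

Put $h=x/\sigma$. By Lemma 2 there are $h_N\to h$ such that $\psi_N$ eventually has expectation at most $\delta$ under $Q_{N,h_N}$. Let $\Lambda_N$ be the likelihood ratio of $Q_{N,h_N}^N$ to $P^N$. Put $c=e^{h^2/2-hz_\delta}$ and $\psi_N^*=\mathbf 1\{\Lambda_N<c\}$. By (11),
$$\mathbb E_P\big[|\psi_N^*-\psi_N|\,|c-\Lambda_N|\big]=c\,\mathbb E_P[\psi^*_N-\psi_N]-\mathbb E_{Q_{N,h_N}}[\psi^*_N-\psi_N]\le o(1).$$
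The limit law of $\Lambda_N$ has no atom at $c$, so $\psi_N=\mathbf 1\{W_N<h-z_\delta\}+o_P(1)$.

The laws $R_N^N$ are contiguous to $P^N$, and $P(\chi\varphi)=0$. By Le Cam's third lemma [21, Chapter 6], $W_N$ is still asymptotically standard normal under $R_N$. So $\mathbb E_{R_N}\psi_N\to\Phi(x/\sigma-z_\delta)$. For small $x$ this is below $\kappa$, a contradiction. ∎

## 4. Risk-Aware Verification

In the verification problem of [1], $X$ is the negative robustness of a randomly sampled trajectory, and the robustness metric supplies $\ell$. A specification $\rho(P)<c$ is certified when the bound falls below $c$. Theorem 1 can do so only if every sampled trajectory has cost below $c$. Theorem 4 gives the sharp sample requirement when some trajectories exceed it.

**Corollary 3.** *Let Assumptions 1 and 2 hold, let $P$ be unsaturated, and let $\pi\in(\delta,1)$. Consider thresholds $c_N>\rho(P)$. A level-$\delta$ bound can certify $c_N$ with limiting probability at least $\pi$ only if*
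$$N\ge(1-o(1))\,\frac{\sigma^2\big(z_\delta+\Phi^{-1}(\pi)\big)^2}{(c_N-\rho(P))^2}.$$
*The same condition with $\delta^*$ in place of $\delta$ is sufficient for $U$.*

*Proof.* Apply (5) and (6), which hold uniformly in $x$, at $x=\sqrt N(c_N-\rho(P))$. ∎

**Example.** Let $X$ be uniform on $[0,1]$, with $\ell=1$, $\delta=0.05$ and $\rho=\mathrm{CVaR}_{0.1}$. Then $\rho(P)=0.95$ and $\sigma^2=37/1200$.

- The bound of [1] tends to $1$.
- The band bound of [3] moves mass $\sqrt{\log 20/(2N)}$ to $\ell$. Each unit of moved mass adds $(1-0.9)/0.1=1$ to the risk to first order, so its median excess is asymptotically $1.224/\sqrt N$.
- The median excess of $U$ is asymptotically $z_\delta\sigma/\sqrt N\approx0.289/\sqrt N$.

For small margins, $U$ thus needs about one eighteenth as many samples as the band bound to reach the same median. By (5), no valid bound needs asymptotically fewer.

## 5. Conclusion

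We constructed a bound on $g$-entropic risk measures that keeps the finite-sample guarantee of [1] and converges to the true risk. It matches the best valid bound for the true law, both in the Gaussian regime and in the regime governed by unseen mass. For EVaR this costs nothing on any sample. For CVaR it costs a vanishing change of parameter and an arbitrarily small tolerance, and both costs are unavoidable.

The optimality statements are asymptotic and hold for each fixed law, so they do not rank procedures at a given small $N$. Two cases remain open. At critical laws, other than for CVaR, we obtain the optimal order only up to the factor $\sqrt{\log m}$. At unsaturated laws, for divergences outside Assumption 2, we prove validity, domination and consistency, but not optimality.
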